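# Outliers and Sharp Moment Conditions for U-Statistic Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the covariance and correlation matrices attached to an antisymmetric kernel of fixed degree $d\ge2$, for an $n\times p$ array of i.i.d. data, when $p$ is proportional to $n^{d-1}$ and the limiting spectrum is a nondegenerate affine Marčenko–Pastur law. For every $m>2$, we compute the worst-case positions of the two extreme eigenvalues of the correlation matrix over all kernels (possibly depending on $n$) with bounded $m$-th moment. When $m>2d$, neither matrix has outliers beyond the ends of the limit law. We construct examples showing that the exponent $2d$ is optimal for the covariance matrix, and also for each end of the correlation spectrum in an explicit range of parameters. Outside that range, the critical exponent drops to at most $3$.

## 1. Introduction

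Pearson's $\rho$ and Kendall's $\tau$ follow the same recipe: apply an antisymmetric function to all pairs of observations of each variable, then take the cosine of the angle between the resulting arrays. Benaych-Georges and Espana [7] allow any antisymmetric kernel $\phi$ with $d$ arguments. Extending the result of [5] on Kendall's $\tau$, they prove that for i.i.d. data the empirical spectral distribution tends to an affine image of a Marčenko–Pastur (MP) law. They assume that $p/n$ converges and that $\phi$ has a bounded moment of order $2d+4$. For $d\ge3$ the limit is a point mass, and they suggest [7, Remark 2.4] that the spectrum could then help to recognize the null case at high ratios $p/n$. For $d=2$ and bounded kernels, the regime $p\asymp n^2$ is studied in [8].

In practice, one rejects the null case when an eigenvalue lies beyond the ends of the limit law. The empirical spectral distribution does not see such *outliers*. We ask how far the theorem of [7] can be strengthened to a statement about all the eigenvalues, and at what cost in moments.

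For sample covariance matrices, the largest eigenvalue needs exactly four moments [2, 3]. Four moments also suffice for Pearson's matrix [14, 22], and the largest eigenvalue of Kendall's matrix is treated in [6]. General results on vectors with dependent entries [9, 11, 17] assume tail bounds on projections or quadratic forms, which a low moment of $\phi$ does not provide.

The closest works are those of Lin, Pan, Zhao and Zhou [16] and of Li, Lin, Liu, Xie and Zhao [15]. They show that normalization lowers the critical exponent of Pearson's matrix to at most $3$. In that matrix a single variable cannot create an outlier. One needs a *collision* of $j\ge2$ variables that are large at the same observation, and collisions appear at the exponents $2+2/j$.

We solve the worst-case problem for every degree $d$ and every $m>2$. It turns out that the benefit of normalization does not extend to general kernels. A single variable can create an outlier at each end, and the critical exponent then jumps to $2d$. This already happens for a combination of Kendall's and Pearson's kernels, on data for which neither kernel alone gives an outlier (Remark 2.6).

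## 2. Main result

Fix $d\ge2$. For each $n$, let $(\mathsf X_i(k))_{i\le n,\,k\le p}$ be i.i.d. with values in a measurable space $\mathcal S$, and let $\phi:\mathcal S^d\to\mathbb R$ be measurable and antisymmetric. Set
$$z_k=\binom nd^{-1/2}\Big(\phi\big(\mathsf X_{i_1}(k),\dots,\mathsf X_{i_d}(k)\big)\Big)_{i_1<\dots<i_d},\qquad x_k=\frac{z_k}{\|z_k\|},$$
with $x_k=0$ if $z_k=0$. The matrices $\mathcal{COV}^\phi$ and $\mathcal{COR}^\phi$ of [7] are the $p\times p$ Gram matrices of the $z_k$ and of the $x_k$. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues of $\mathcal{COR}^\phi$.

A *model* is a choice, for each $n$, of $\mathcal S$, $\phi$ and the law of the data. It is *fixed* if these do not depend on $n$. Let $\xi_1,\dots,\xi_d$ be independent copies of $\mathsf X_1(1)$, and put
$$\psi(u_2,\dots,u_d)=\mathbb E\,\phi(\xi_1,u_2,\dots,u_d).$$
For $m>2$ and $\beta>0$, let $\mathcal K_m(\alpha,\beta)$ be the class of models such that

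- $\mathbb E|\phi(\xi_1,\dots,\xi_d)|^m$ is bounded in $n$;
- $d\,\mathbb E\,\psi(\xi_2,\dots,\xi_d)^2\to\alpha$ and $\mathbb E\,\phi(\xi_1,\dots,\xi_d)^2\to\beta$.

This class is nonempty exactly when $0\le\alpha\le\beta$ (Sections 3.3 and 3.7). For $d=2$, the parameters are those of [7]. Put
$$N=\binom{n-1}{d-1},\qquad t=\frac\alpha\beta.$$
Let $\mathbb{MP}_q^{t,1-t}$ be the image of the MP law with parameter $q$ under $y\mapsto ty+1-t$. The two ends of its support are
$$\lambda_\pm=1-t+ty_\pm,\qquad y_+=(1+\sqrt q)^2,\qquad y_-=(1-\sqrt q)_+^2.$$

The outliers will be roots of the equation
$$(\lambda-j)\big((j-t)\lambda-j(1-t)\big)=jtq\lambda,\tag{1}$$
where $j\ge0$ is an integer. We define $\Lambda_j^\pm$ as follows.

- If $j(1+\sqrt q)\le\lambda_+$, then $\Lambda_j^+=\lambda_+$. Otherwise $\Lambda_j^+$ is the larger root of (1).
- If $(1-\sqrt q)_+\ge\lambda_-$, then $\Lambda_1^-=\lambda_-$. Otherwise $\Lambda_1^-$ is the smaller root of (1) with $j=1$.
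- $\Lambda_0^-=\lambda_-$, and $\Lambda_j^-=0$ for $j\ge2$.

The roots selected here lie strictly outside $[\lambda_-,\lambda_+]$ (Section 4.1).

**Theorem 2.1.** *Let $m>2$ and $0<\alpha\le\beta$, and suppose that $p/N\to q\in(0,\infty)$. Set*
$$j=\begin{cases}0&\text{if }m>2d,\\ 1&\text{if }3<m\le2d,\\ \lfloor 2/(m-2)\rfloor&\text{if }2<m\le3.\end{cases}$$

*(i) For every model in $\mathcal K_m(\alpha,\beta)$, the empirical spectral distribution of $\mathcal{COR}^\phi$ tends weakly in probability to $\mathbb{MP}_q^{t,1-t}$, and for every $\varepsilon>0$,*
$$\mathbb P\big(\Lambda_j^--\varepsilon\le\lambda_{\min}\le\lambda_{\max}\le\Lambda_j^++\varepsilon\big)\to1.$$

*(ii) For every $\varepsilon>0$, some model in $\mathcal K_m(\alpha,\beta)$ satisfies*
$$\liminf_{n\to\infty}\mathbb P\big(\lambda_{\min}\le\Lambda_j^-+\varepsilon\ \text{ and }\ \lambda_{\max}\ge\Lambda_j^+-\varepsilon\big)\ge1-\varepsilon.$$
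*If $m\notin\{2d\}\cup\{2+2/k:k=2,3,\dots\}$, some fixed model in this class satisfies $\lambda_{\min}\to\Lambda_j^-$ and $\lambda_{\max}\to\Lambda_j^+$ in probability.*

*(iii) If $m>2d$, the extreme eigenvalues of $\mathcal{COV}^\phi$ tend in probability to $\beta\lambda_\pm$ for every model in the class. If $m\le2d$, then for every $\varepsilon>0$ some model in the class has $\|\mathcal{COV}^\phi\|\ge1/\varepsilon$ with probability at least $1-\varepsilon$ for large $n$. If $m<2d$, one fixed model does this for all $\varepsilon$.*

The critical exponents follow by comparing $\Lambda_j^\pm$ with $\lambda_\pm$.

**Corollary 2.2.** *Under the same hypotheses, $\lambda_{\max}\to\lambda_+$ in probability for every model in $\mathcal K_m(\alpha,\beta)$ if and only if*
$$m>\begin{cases}2d&\text{if }t(2+\sqrt q)<1,\\ 2+2/j_*&\text{otherwise,}\end{cases}\qquad\text{where } j_*=\Big\lfloor\frac{\lambda_+}{1+\sqrt q}\Big\rfloor+1.$$
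*In the second case $j_*\ge2$. If $\lambda_->0$, then $\lambda_{\min}\to\lambda_-$ in probability for every model in the class if and only if*
$$m>\begin{cases}2d&\text{if }t(2-\sqrt q)<1,\\ 3&\text{otherwise.}\end{cases}$$

At smaller polynomial scales, only collisions matter.

**Theorem 2.3.** *Let $m>2$, $0\le\alpha\le\beta$ with $\beta>0$, and $p\asymp N^\theta$ with $0<\theta<1$.*

*(i) If $m>1+2\theta$, then $\|\mathcal{COR}^\phi-I\|\to0$ in probability for every model in $\mathcal K_m(\alpha,\beta)$.*

*(ii) If $m\le1+2\theta$, let $j=\lfloor2/(m-2\theta)\rfloor\ge2$ and $\varepsilon>0$. Every model in the class has $\lambda_{\max}\le j+\varepsilon$ with probability tending to one. Some model in the class has $\lambda_{\max}\ge j-\varepsilon$ and $\lambda_{\min}\le\varepsilon$ with probability at least $1-\varepsilon$ for large $n$.*

**Remark 2.4.** For $d\ge3$ and $p=O(n)$, as in [7], we may enlarge the matrix and take $\theta=1/2$. Any $m>2$ then puts *all* the eigenvalues of $\mathcal{COR}^\phi$ near $1$. Three moments are enough for every $\theta<1$. If $\alpha>0$, the concentration stops at $\theta=1$, whatever the moments.

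**Remark 2.5.** Pearson's kernel has $d=2$ and $t=1$. Equation (1) then gives the levels $j+jq/(j-1)$ of [15]. The collision mechanism, its exponents, and the reduction to atypical variables by a Schur complement all appear there. Outliers with $j=1$ require $t<1$. Each $x_k$ has a component in a space of dimension $N$ and a component in a much larger space. Normalization fixes the total length, but not the share of each component, and an atypical share acts as a spike in the sense of [4]. For example, take $t=1/7$ and $q=1$. The limit law lives on $[6/7,10/7]$, but for every $m\in(3,2d)$ there is a fixed kernel with $m$ moments whose extreme eigenvalues tend to $2/3$ and $3/2$.

**Remark 2.6.** Take $d=2$, $p/n\to q>1/4$, and Student data with $a\in(3,4)$ degrees of freedom. By Theorem 2.1, neither Kendall's nor Pearson's matrix has an outlier. Now let
$$\phi(u,v)=\operatorname{sgn}(u-v)+c(u-v).$$
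For small $c>0$, $t$ is close to $2/3$, so $\Lambda_1^-<\lambda_-$. We check at the end of Section 3.2 that $\lambda_{\min}\to\Lambda_1^-$ in probability.

**Remark 2.7.** At the critical exponents our examples depend on $n$, as [7] allows. We do not settle the case of fixed models at these exponents, where [15] has finer results for Pearson's kernel. For $q>1$, we do not study eigenvalues between the atom of the limit law and its continuous part.

## 3. Proofs

### 3.1. Notation

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$, uniformly in its parameters. For matrices, $\|\cdot\|$ and $o_{\mathbb P}(1)$ refer to the operator norm, and $\mathbf D_0$ erases the diagonal. Constants $c,C>0$ do not depend on $n$, which is always large.

We identify $\mathcal A_r=\bigwedge^r\mathbb R^n$ with the antisymmetric functions on $[n]^r$. Their values at increasing tuples are orthonormal coordinates. Define
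$$(\partial v)(i_2,\dots,i_r)=\sum_i v(i,i_2,\dots,i_r).$$
The adjoint is $\partial^*v=\mathbf 1\wedge v$. We have $\partial^2=0$ and $\partial\partial^*+\partial^*\partial=nI$. The space $H_r=\mathcal A_r\cap\ker\partial=\bigwedge^r(\mathbf 1^\perp)$ has dimension $\binom{n-1}r$. It is an absolutely irreducible representation of the symmetric group $S_n$ [12, Proposition 3.12].

For $v\in\mathcal A_r$, put
$$v^-=\frac{\partial v}{\sqrt n},\qquad v^+=v-\frac{\partial^*\partial v}{n}.$$
The map $v\mapsto(v^-,v^+)$ is an equivariant isometry onto $H_{r-1}\oplus H_r$, and $v^+=0$ on the range of $\partial^*$. We use it to regard $x_k$ as a vector of $H_{d-1}\oplus H_d\subset\mathcal A_{d-1}\oplus\mathcal A_d$.

A random vector is *invariant* if its law is invariant under $S_n$. The $x_k$ are invariant. For $1\le r\le d$ and invariant $v\in\mathcal A_r$, Schur's lemma shows that $\mathbb E vv^{\mathsf T}$ is block diagonal, and scalar on each of $H_{r-1}$ and $H_r$. Thus
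$$\|\mathbb Evv^{\mathsf T}\|=\max\bigg(\frac{\mathbb E\|v^-\|^2}{\binom{n-1}{r-1}},\frac{\mathbb E\|v^+\|^2}{\binom{n-1}{r}}\bigg)\le\frac C{n^{r}}\,\mathbb E\big(\|v\|^2+\|\partial v\|^2\big).\tag{2}$$

A random vector $v$ is *diffuse*, with exponent $\kappa\in(0,1]$, if $|\langle v,u\rangle|\le n^{-\kappa}$ w.o.p. for each deterministic unit vector $u$.

### 3.2. Proof of Theorems 2.1 and 2.3

The argument rests on five lemmas, whose proofs follow in Sections 3.3–3.7.

**Lemma 3.1.** *Consider a model in $\mathcal K_m(\alpha,\beta)$, and let $0<\delta<1/4$.*

*(a) There is a sequence $\varepsilon_n\to0$ such that, with probability at least $1-n^{1-m/2+o(1)}$,*
$$\big|\|z_k\|^2-\beta\big|\le\varepsilon_n\quad\text{and}\quad\big|\|x_k^-\|^2-t\big|\le\varepsilon_n.\tag{3}$$

*(b) We have $\|z_k\|^2\ge\beta/2$ w.o.p.*

*(c) A given coordinate of $x_k^-$ exceeds $n^{-\delta}$ in absolute value with probability at most $Cn^{m\delta}N^{-m/2}$. For $x_k^+$, the bound is $Cn^{m\delta}(nN)^{-m/2}$.*

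**Lemma 3.2.** *Fix $r\ge0$ and $0<\delta<1/2$, and let $\sigma$ be uniform in $S_n$. Then $\sigma v$ is diffuse, uniformly over the $v\in\mathcal A_r$ such that*
$$\|v\|\le1,\qquad\|v\|_\infty\le n^{-\delta},\qquad\|\partial v\|\le n^{1/2-\delta}.$$

Put $\theta=1$ in the setting of Theorem 2.1, and fix $\delta>0$ sufficiently small in terms of $d,m,\theta$. In $\mathcal A_{d-1}\oplus\mathcal A_d$, write $x_k=\ell_k+s_k$, where $\ell_k$ keeps the coordinates of $(x_k^-,x_k^+)$ that exceed $n^{-\delta}$ in absolute value.

The vector $\ell_k$ has at most $n^{2\delta}$ nonzero coordinates, so $\|\ell_k\|_1\le n^\delta$. Both components of $x_k$ are killed by $\partial$. Hence each component $v$ of $\ell_k$ or $s_k$ satisfies $\|\partial v\|\le\sqrt d\,n^\delta$. By Lemma 3.2 and (2),
$$s_k\text{ is diffuse},\qquad\|\mathbb Evv^{\mathsf T}\|\le Cn^{2\delta}/N\quad\text{for }v\in\{x_k,\ell_k,s_k\}.\tag{4}$$

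Call $k$ *regular* if (3) holds and $\ell_k=0$, and *singular* otherwise. Conditionally on the set of singular indices, the $x_k$ are independent and invariant, and identically distributed within each of the two groups. Since (4) uses only invariance, it also holds conditionally. By Lemma 3.1,
$$\mathbb P(k\text{ is singular})\le n^{1-m/2+m\delta+o(1)}.\tag{5}$$
So, with probability tending to one, there are at most $Nn^{-3\delta}$ singular indices.

If $\theta=1$, let $X$ and $Y$ be the matrices whose columns are the regular and the singular $x_k$, respectively. If $\theta<1$, let $Y$ contain all the $x_k$. Subscripts $\pm$ denote the matrices formed by the components $x_k^\pm$.

**Lemma 3.3.** *Let $J=\max(1,\lfloor2/(m-2\theta)\rfloor)$. Then $\|Y\|^2\le J+o_{\mathbb P}(1)$. If $J=1$, then $Y^{\mathsf T}Y=I+o_{\mathbb P}(1)$.*

The next lemma uses the function $\rho_\lambda$ of Section 4.1. It is positive for $\lambda>\lambda_+$ and negative for $\lambda<\lambda_-$. With $F_j(\lambda)=\lambda-j(1+\rho_\lambda)$, we show there that
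$$\begin{aligned}\operatorname{sgn}F_j(\lambda)&=\operatorname{sgn}(\lambda-\Lambda_j^+)&&\text{for }\lambda>\lambda_+,\\ \operatorname{sgn}F_1(\lambda)&=\operatorname{sgn}(\lambda-\Lambda_1^-)&&\text{for }\lambda<\lambda_-.\end{aligned}\tag{6}$$

**Lemma 3.4.** *In the setting of Theorem 2.1, the empirical spectral distribution of $X^{\mathsf T}X$ tends to $\mathbb{MP}_q^{t,1-t}$ and its extreme eigenvalues tend to $\lambda_\pm$, in probability. For fixed $\lambda>0$ outside $[\lambda_-,\lambda_+]$, the Schur complement of $\lambda-X^{\mathsf T}X$ in $\lambda-\mathcal{COR}^\phi$ is*
$$\Sigma(\lambda)=\lambda I-Y^{\mathsf T}Y-\rho_\lambda Y_-^{\mathsf T}Y_-+o_{\mathbb P}(1).\tag{7}$$

A *$j$-cluster of width $\varepsilon$* is a set of $j$ indices $k$ such that $\|x_k-v\|\le\varepsilon$ for a common unit vector $v$ with $v^+=0$.

**Lemma 3.5.** *Let $p\asymp N^\theta$ with $0<\theta\le1$. Suppose either that $j=\theta=1$ and $2<m\le2d$, or that $j\ge2$ and $2<m\le2\theta+2/j$.*

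*For every $\varepsilon>0$, some model in $\mathcal K_m(\alpha,\beta)$ has, with probability at least $1-\varepsilon$ for large $n$, a $j$-cluster of width $\varepsilon$ whose members satisfy $\|z_k\|\ge1/\varepsilon$ and, if $j\ge2$, $\|x_k^-\|_\infty\ge1/2$.*

*If $\alpha>0$ and the upper bound on $m$ is strict, one fixed model works for all $\varepsilon$.*

*Proof of Theorem 2.1(i).* There are $o(p)$ singular indices, so the limit law follows from Lemma 3.4 by interlacing. If $m>2d$, then (5) and $p\asymp n^{d-1}$ show that, with probability tending to one, no index is singular. This settles $j=0$.

Otherwise $j=J$. Note that $0\preceq Y_-^{\mathsf T}Y_-\preceq Y^{\mathsf T}Y$. For $\lambda>\Lambda_j^+$, Lemma 3.3 and (7) give
$$\Sigma(\lambda)\succeq\big(F_j(\lambda)-o_{\mathbb P}(1)\big)I.$$
By (6), both $\Sigma(\lambda)$ and $\lambda-X^{\mathsf T}X$ are positive definite with probability tending to one. Then $\lambda_{\max}<\lambda$.

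If $j=1$ and $0<\lambda<\Lambda_1^-$, the same two facts give
$$\Sigma(\lambda)\preceq\big(F_1(\lambda)+o_{\mathbb P}(1)\big)I.$$
Now both matrices are negative definite, so $\lambda_{\min}>\lambda$. For $j\ge2$, we only need $\lambda_{\min}\ge0$.

*Proof of Theorem 2.1(ii).* At an end where $\Lambda_j^\pm=\lambda_\pm$, the inequality follows from the limit law. In particular, for $j=0$ the fixed bounded kernel (9) below works. For $j\ge1$, take the model of Lemma 3.5, with a cluster of small width $\varepsilon'$.

If $j=t=1$, then $\Lambda_1^\pm=\lambda_\pm$ and we are done. In every other case the members of the cluster are singular: they violate (3) if $t<1$, and they have $\ell_k\ne0$ if $j\ge2$. Let $e$ be the normalized indicator vector of the cluster. Both $\|Ye\|^2$ and $\|Y_-e\|^2$ equal $j+O(\varepsilon')$, so
$$e^{\mathsf T}\Sigma(\lambda)e=F_j(\lambda)+O(\varepsilon')+o_{\mathbb P}(1).\tag{8}$$

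For $\lambda\in(\lambda_+,\Lambda_j^+)$ and small $\varepsilon'$, this is negative. Thus $\lambda-\mathcal{COR}^\phi$ is not positive definite, and $\lambda_{\max}\ge\lambda$. For $j=1$ and $\lambda\in(\Lambda_1^-,\lambda_-)$, it is positive, so $\lambda_{\min}\le\lambda$. For $j\ge2$, two members $k,l$ of the cluster give
$$\lambda_{\min}\le\tfrac12\|x_k-x_l\|^2\le2\varepsilon'^2.$$
The statement on fixed models follows from the last sentence of Lemma 3.5 and from (i).

*Proof of Theorem 2.1(iii).* If $m>2d$, then (3) holds for all $k$ with probability tending to one. Hence $\mathcal{COV}^\phi=\beta\,\mathcal{COR}^\phi+o_{\mathbb P}(1)$. If $m\le2d$, use Lemma 3.5 with $j=1$ and the bound $\|\mathcal{COV}^\phi\|\ge\max_k\|z_k\|^2$.

*Proof of Theorem 2.3.* Here $\mathcal{COR}^\phi=Y^{\mathsf T}Y$, so Lemma 3.3 gives (i) and the upper bound in (ii). A cluster of width $\varepsilon'$ from Lemma 3.5 gives $\lambda_{\max}\ge j(1-\varepsilon')^2$ and $\lambda_{\min}\le2\varepsilon'^2$. ∎

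*Verification of Remark 2.6.* Since $a<4$, with probability tending to one some variable has $|\mathsf X_1(k)|\le1$ and $\max_i|\mathsf X_i(k)|\ge\sqrt n\log n$. Its sample variance diverges, so $\|z_k\|\to\infty$. The linear part of $\phi$ gives a vector in the range of $\partial^*$, so $\|z_k^+\|\le1$. Thus $\{k\}$ is a $1$-cluster of width $o(1)$. We conclude by (8) and by Theorem 2.1(i) with $m\in(3,a)$.

### 3.3. Proof of Lemma 3.1

Let $U(h)$ be the average of a kernel $h$ of degree at most $d+1$ over ordered tuples of distinct observations of variable $k$. Suppose that $\mathbb E|h|^{m/2}\le C$. Put $B=n/\log^4n$ and $h'=h\mathbf 1_{|h|\le B}$. Then
$$\mathbb E|h-h'|\le CB^{1-m/2},\qquad\operatorname{Var}h'\le CB.$$
By (10), $|U(h')-\mathbb Eh'|\le1/\log n$ w.o.p. Markov's inequality for $U(h-h')$ then gives
$$\mathbb P\big(|U(h)-\mathbb Eh|>3/\log n\big)\le n^{1-m/2+o(1)}.$$

We have $\|z_k\|^2=U(\phi^2)$. Expanding the square gives
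$$\|z_k^-\|^2=\frac dnU(\phi^2)+\frac{d(n-d)}nU(h),$$
where $h=\phi(\xi_0,\xi_2,\dots,\xi_d)\phi(\xi_1,\xi_2,\dots,\xi_d)$ and $\xi_0$ is one more independent copy. Since $\mathbb Eh=\mathbb E\psi^2$, this proves (a). It also shows that $\alpha\le\beta$. Part (b) follows from $U(\phi^2)\ge U((\phi^2)')$.

By Minkowski's inequality, each coordinate of $z_k^-$ has $L^m$ norm at most $CN^{-1/2}$. Each coordinate of $z_k\in\mathcal A_d$ has $L^m$ norm at most $C(nN)^{-1/2}$. In $\mathcal A_d$, the coordinates of $x_k^+=x_k-\partial^*x_k^-/\sqrt n$ differ from those of $x_k$ by at most $d/\sqrt n$. Now (c) follows from (b) and Markov's inequality. ∎

### 3.4. Proof of Lemma 3.2

We condition on the influential indices, as in regularity lemmas for low-degree polynomials [10], and use induction on $r$. The case $r=0$ is immediate. Let $\kappa'$ be an exponent that works for $\delta/2$ in all degrees below $r$. Choose $\gamma>0$ with $r\gamma<\kappa'/2$ and $\gamma<1-2\delta$.

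Let $\mathrm{Inf}_i(v)$ be the sum of the squared coordinates of $v$ whose index contains $i$. Then $\sum_i\mathrm{Inf}_i(v)\le r$. So the set $T=\{i:\mathrm{Inf}_i(v)>n^{-\gamma}\}$ has at most $rn^\gamma$ elements.

Fix a unit vector $u$ and condition on the restriction of $\sigma$ to $T$. After permuting $u$, we may assume that $\sigma$ fixes $T$ pointwise and is uniform on the remaining $n'=n-|T|$ points. Write
$$v=\sum_{A\subset T,\ |A|\le r}e_A\wedge v_A,\qquad v_A\in\textstyle\bigwedge^{r-|A|}\mathbb R^{T^c},$$
where $e_A$ is the wedge of the basis vectors indexed by $A$. Decompose $u$ likewise. Then $\langle\sigma v,u\rangle=\sum_A\langle\sigma v_A,u_A\rangle$.

The part of $\partial$ that sums over $i\in T$ has norm at most $\sqrt{|T|}$. Therefore
$$\Big(\sum_A\|\partial v_A\|^2\Big)^{1/2}\le\|\partial v\|+\sqrt{|T|}\le2n^{1/2-\delta}.$$
Each $v_A$ thus satisfies the hypotheses with $n'$ and $\delta/2$. By induction, the $O(n^{r\gamma})$ terms with $A\ne\emptyset$ contribute $O(n^{-\kappa'/2})$ w.o.p.

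It remains to bound $f(\sigma)=\langle\sigma v_\emptyset,u_\emptyset\rangle$. If $r\ge2$, then $\mathbb Ef=0$ by antisymmetry. If $r=1$, then $|\mathbb Ef|\le|\partial v_\emptyset|/\sqrt{n'}=O(n^{-\delta})$.

A transposition $\tau_{il}$ changes only the coordinates containing $i$ or $l$. With $u'=\sigma^{-1}u_\emptyset$, the Cauchy–Schwarz inequality gives
$$\frac1{n'}\sum_{i,l\notin T}\big(f(\sigma\tau_{il})-f(\sigma)\big)^2\le\frac{8n^{-\gamma}}{n'}\sum_{i,l\notin T}\big(\mathrm{Inf}_i(u')+\mathrm{Inf}_l(u')\big)\le16rn^{-\gamma}.$$
By (11), $|f-\mathbb Ef|\le n^{-\gamma/3}$ w.o.p. ∎

### 3.5. Proof of Lemma 3.3

Since $\ell_k\perp s_k$,
$$Y^{\mathsf T}Y=G+\mathbf D_0[\langle s_k,x_l\rangle]+\mathbf D_0[\langle\ell_k,s_l\rangle],\qquad G=[\langle\ell_k,\ell_l\rangle]+\operatorname{Diag}(\|s_k\|^2).$$
We may assume that $Y$ has at most $Nn^{-3\delta}$ columns. By (4) and Lemma 4.1, applied conditionally on the singular set if $\theta=1$, the last two terms are $o_{\mathbb P}(1)$.

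Link two indices of $[p]$ when the supports of $\ell_k$ and $\ell_l$ meet. We estimate this graph without conditioning. Let $\pi=Cn^{m\delta}N^{-m/2}$. By Lemma 3.1(c), $\mathbb P(\ell_k\ne0)\le CN\pi$. Given $x_k$, another index is linked to $k$ with probability at most $n^{2\delta}\pi$. Removing leaves one at a time, we bound the expected number of trees with $J+1$ vertices by
$$Cp^{J+1}N\pi\,(n^{2\delta}\pi)^J\le Cn^{(m+2)(J+1)\delta}\,N^{1-(J+1)(m/2-\theta)}.$$
This tends to zero for small $\delta$, because $J+1>2/(m-2\theta)$.

So, with probability tending to one, $G$ is block diagonal with blocks of size at most $J$. It is positive semidefinite, and its diagonal entries all equal $1$ w.o.p. by Lemma 3.1(b). Hence $\|G\|\le J$, and $G=I$ if $J=1$. ∎

### 3.6. Proof of Lemma 3.4

Condition on a singular set of size at most $Nn^{-3\delta}$. The regular vectors satisfy $x_k=s_k$, so they are diffuse. By (2), $\sum_k\|\mathbb Ex_k^+(x_k^+)^{\mathsf T}\|=O(1/n)$. Lemma 4.1 and (3) give
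$$X_+^{\mathsf T}X_+=(1-t)I+o_{\mathbb P}(1).$$
Let $W$ have the columns $x_k^-/\|x_k^-\|$, for $k$ regular. Lemma 4.3 applies to $W$. In particular $X_-=\sqrt t\,W+o_{\mathbb P}(1)$, and
$$X^{\mathsf T}X=(1-t)I+tW^{\mathsf T}W+o_{\mathbb P}(1).$$
The first assertion follows.

Let $R(\zeta)=(\zeta-XX^{\mathsf T})^{-1}$, acting on $H_{d-1}\oplus H_d$. With probability tending to one, $\|R(\lambda)\|\le C$, and
$$\lambda R(\lambda)=I+X(\lambda-X^{\mathsf T}X)^{-1}X^{\mathsf T},\qquad\Sigma(\lambda)=\lambda I-\lambda Y^{\mathsf T}R(\lambda)Y.$$
Put $\widetilde R=\operatorname{Re}R(\lambda+\mathrm i/\log n)$, so that $\widetilde R=R(\lambda)+o_{\mathbb P}(1)$. The matrix $A=\widetilde R-\mathbb E\widetilde R$ is independent of $Y$, and $\|A\|\le2\log n$.

By Lemma 4.2, applied conditionally on $Y$, all entries of $Y^{\mathsf T}AY$ are $O(n^{-c})$ w.o.p. Next, condition on $X$, apply Lemma 4.1 to the pairs $(x_k,Ax_k/(2\log n))$ with $k$ singular, and average over $X$. Together these give $Y^{\mathsf T}AY=o_{\mathbb P}(1)$. Using Lemma 3.3 to bound $\|Y\|$, we obtain
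$$Y^{\mathsf T}R(\lambda)Y=Y^{\mathsf T}(\mathbb E\widetilde R)Y+o_{\mathbb P}(1).$$

By Schur's lemma, $\mathbb E\widetilde R$ acts as a scalar $a_-$ on $H_{d-1}$ and as a scalar $a_+$ on $H_d$. By Lemma 4.2, these scalars differ by $o_{\mathbb P}(1)$ from the normalized traces of the corresponding blocks of $R(\lambda)$.

The matrix $\lambda R(\lambda)-I$ has bounded norm and rank at most $p=o(\dim H_d)$. Hence $\lambda a_+\to1$. With $y=(\lambda-1+t)/t$, Lemma 4.3 gives
$$\lambda a_-=1+\frac1N\operatorname{Tr}\big(W^{\mathsf T}W(y-W^{\mathsf T}W)^{-1}\big)+o_{\mathbb P}(1)=1+\rho_\lambda+o_{\mathbb P}(1).$$
This proves (7). ∎

### 3.7. Proof of Lemma 3.5

**A bounded kernel.** For uniform data on $[0,1]$, let $f_0=1$ and $f_a(u)=\sqrt2\cos(\pi au)$ for $a\ge1$. Set
$$\phi_0=\sqrt{\frac\alpha{d!}}\,\det[f_{a-1}(u_b)]_{a,b\le d}+\sqrt{\frac{\beta-\alpha}{d!}}\,\det[f_a(u_b)]_{a,b\le d}.\tag{9}$$
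By orthonormality, this kernel has parameters $(\alpha,\beta)$.

**A perturbation.** Attach to each observation an independent label in $\{0,\dots,d-1\}$, equal to $a$ with probability $\pi_a$. If the labels of $d$ observations form a permutation of $(0,\dots,d-1)$, let $\chi$ be $L$ times its sign. Otherwise let $\chi=0$. We use the kernel $\phi=\phi_0+\chi$, and write $z=z^0+z^\chi$ for the vector of one variable.

Let $B_a$ be the set of observations of this variable with label $a$. Then
$$z^\chi=L\binom nd^{-1/2}\mathbf 1_{B_0}\wedge\dots\wedge\mathbf 1_{B_{d-1}}.$$
The first factor can be replaced by $\mathbf 1$, so $(z^\chi)^+=0$. Moreover,
$$\|z^\chi\|^2=L^2\binom nd^{-1}\prod_a|B_a|,\qquad\mathbb E|\chi|^m=d!\,L^m\prod_a\pi_a.$$
The event $E=\{\|z^0\|^2\le2\beta\}$ is independent of the labels and has probability at least $1/2$. On $E$, if $z^\chi\neq0$ and $z\ne0$,
$$\Big\|\frac z{\|z\|}-\frac{z^\chi}{\|z^\chi\|}\Big\|\le\frac{2\sqrt{2\beta}}{\|z^\chi\|}.$$

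We now choose the parameters in terms of a large number $K$, on which the constants do not depend. In both cases $\pi_0=1-\sum_{a\ge1}\pi_a$.

**The case $j=1$.** Take
$$L=K\sqrt n,\qquad\pi_1=\frac K{np},\qquad\pi_2=\dots=\pi_{d-1}=\frac1d.$$
Then $\mathbb E|\chi|^m\le CK^{m+1}n^{m/2-d}$. Consider the event that $E$ holds, $|B_1|=1$, and $|B_a|\ge n/(2d)$ for all $a\ne1$. It has probability at least $cK/p$, and it implies $\|z^\chi\|\ge cK$. With probability at least $1-e^{-cK}$, it occurs for some variable. That variable is a $1$-cluster of width $C/K$.

**The case $j\ge2$.** Take
$$L=K\sqrt N,\qquad\pi_1=\frac{KN^{1-1/j}}{np},\qquad\pi_2=\dots=\pi_{d-1}=\frac1n.$$
Then $\mathbb E|\chi|^m\le CK^{m+1}N^{m/2-\theta-1/j}$. Also $n\pi_1\to0$, because $\theta+1/j\ge m/2>1$.

Say that a variable has *type* $\mathbf i=(i_1<\dots<i_{d-1})$ if $E$ holds and $B_a=\{i_a\}$ for every $a\ge1$. In that case $\|z^\chi\|\ge K$, and the direction of $z^\chi$ is
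$$v=\frac{\mathbf 1\wedge e_{\mathbf i}}{\sqrt{n-d+1}}.$$
This vector depends only on the type. The coordinate of $v^-$ at $\mathbf i$ equals $\sqrt{(n-d+1)/n}$.

A variable has a given type with probability of order $KN^{-1/j}/p$. So a given type occurs at least $j$ times with probability at least $cK^j/N$. There are at least $N$ types. Multinomial counts $M_{\mathbf i}$ satisfy
$$\mathbb P(M_{\mathbf i}<j\text{ for all }\mathbf i)\le\prod_{\mathbf i}\mathbb P(M_{\mathbf i}<j)$$
by [18]. Hence some type occurs at least $j$ times with probability at least $1-e^{-cK^j}$. This gives the required cluster, of width $C/K$.

In both cases $\mathbb E|\chi|^m$ is bounded, and $\mathbb E\chi^2=L^{2-m}\mathbb E|\chi|^m\to0$. So the model belongs to $\mathcal K_m(\alpha,\beta)$, and it suffices to take $K$ large.

**A fixed kernel.** Let $\chi_s$ be the perturbation above for $n=2^s$ and $K=s$, with independent labels for different $s$. If the upper bound on $m$ is strict, the $L^m$ norms of the $\chi_s$ are summable. Choose $s_0$ such that $\eta=\sum_{s\ge s_0}\mathbb E\chi_s^2<\alpha$. Let
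$$\phi=\phi_0+\sum_{s\ge s_0}\chi_s,$$
where $\phi_0$ has parameters $(\alpha-\eta,\beta-\eta)$. Set $\phi=0$ on the symmetric null set where the series does not converge absolutely.

The function $\psi$ of a perturbation equals $\pm L\pi_a$ when its $d-1$ labels are distinct and omit $a$, and vanishes otherwise. This gives $d\,\mathbb E\psi^2=\mathbb E\chi^2$. The summands of $\phi$ are independent and centered, and so are their functions $\psi$. Thus $\phi$ has parameters $(\alpha,\beta)$.

For $2^s\le n<2^{s+1}$, repeat the argument above with $\chi=\chi_s$, and with $\phi-\chi_s$ in place of $\phi_0$. The numbers $L$ and $\pi_a$ are within constant factors of those prescribed for $n$ and $K=s$. Since $K=O(\log n)$, all the estimates remain valid. As $K\to\infty$, this one model works for every $\varepsilon$. ∎

## 4. Appendix

### 4.1. Marčenko–Pastur laws and the function $\rho$

Let $\mathbb{MP}_q$ be the MP law with mean $1$ and parameter $q$, and let $\nu=q\,\mathbb{MP}_q+(1-q)\delta_0$. The measure $s\,\nu(\mathrm ds)$ has density $\frac1{2\pi}\sqrt{(4q-(s-1-q)^2)_+}$. Its Stieltjes transform
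$$\rho(y)=\int\frac{s\,\nu(\mathrm ds)}{y-s}$$
is the solution with $|\rho|<\sqrt q$ of
$$\rho^2-(y-1-q)\rho+q=0,\qquad\text{that is,}\qquad y=(1+\rho)(1+q/\rho).$$
It decreases from $\sqrt q$ to $0$ on $(y_+,\infty)$, and from $0$ to $-\min(1,\sqrt q)$ on $(-\infty,y_-)$. We put $\rho_\lambda=\rho((\lambda-1+t)/t)$.

The function $F_j$ is therefore strictly increasing on each side of $[\lambda_-,\lambda_+]$. Its limit at $\lambda_+$ is $\lambda_+-j(1+\sqrt q)$, and the limit of $F_1$ at $\lambda_-$ is $\lambda_--(1-\sqrt q)_+$. For $j\ge1$, substituting $\rho=\lambda/j-1$ shows that a zero of $F_j$ solves (1). Such a zero can exist only if $j>t$. In that case (1) has one root on each side of $j$, and the sign of $\rho$ selects the root. This proves (6).

### 4.2. Four known inequalities

For a U-statistic of degree $r$ on $n$ i.i.d. observations, with $|h|\le B$, Bernstein's inequality holds in the form [13, Section 5]
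$$\mathbb P\big(|U(h)-\mathbb Eh|\ge s\big)\le2\exp\Big(-\frac{\lfloor n/r\rfloor s^2}{2\operatorname{Var}h+2Bs}\Big).\tag{10}$$

If $f:S_n\to\mathbb R$ satisfies $\frac1n\sum_{i,l}(f(\sigma\tau_{il})-f(\sigma))^2\le V$ for all $\sigma$, then under the uniform law [19, Proposition 1.6 and (1.2)]
$$\mathbb P\big(|f-\mathbb Ef|\ge s\big)\le2e^{-s^2/(2V)}.\tag{11}$$

Independent positive semidefinite $D\times D$ matrices $T_k$ satisfy [21, Section 5]
$$\mathbb E\Big\|\sum_kT_k\Big\|\le2\Big\|\sum_k\mathbb ET_k\Big\|+C\log(2D)\,\mathbb E\max_k\|T_k\|.\tag{12}$$

For $s\ge2$, complex martingale differences $D_k$ satisfy Burkholder's inequality [1, Chapter 2]
$$\mathbb E\Big|\sum_kD_k\Big|^s\le C_s\,\mathbb E\Big(\sum_k\mathbb E_{k-1}|D_k|^2\Big)^{s/2}+C_s\sum_k\mathbb E|D_k|^s.\tag{13}$$

### 4.3. The off-diagonal part of a Gram matrix

The next lemma is a variant of the decoupling argument used for random submatrices [20].

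**Lemma 4.1.** *Let $(u_k,v_k)$ be independent pairs of vectors of norm at most $1$, whose number and dimension are at most polynomial in $n$. Suppose that*
$$\sum_k\big(\|\mathbb Eu_ku_k^{\mathsf T}\|+\|\mathbb Ev_kv_k^{\mathsf T}\|\big)\le\vartheta\le1.$$
*Then*
$$\mathbb E\big\|\mathbf D_0[\langle u_k,v_l\rangle]\big\|^2\le C\log^2n\,\Big(\vartheta+\mathbb E\max_{k\ne l}\langle u_k,v_l\rangle^2\Big).$$

*Proof.* The off-diagonal part of a matrix is four times the average, over all subsets $T$, of its restriction to $T\times T^c$. So it suffices to bound $\mathbb E\|U^{\mathsf T}V\|^2$, where $U=(u_k)_{k\in T}$ and $V=(v_l)_{l\notin T}$ are independent.

Let $L=C\log n$. Applying (12) conditionally on $U$ gives
$$\mathbb E\|U^{\mathsf T}V\|^2\le2\vartheta\,\mathbb E\|U\|^2+L\,\mathbb E\max_l\|U^{\mathsf T}v_l\|^2.$$
Again by (12), $\mathbb E\|U\|^2\le2\vartheta+L$. Finally, $\max_l\|U^{\mathsf T}v_l\|^2$ is the norm of $\sum_{k\in T}\operatorname{Diag}\big((\langle u_k,v_l\rangle^2)_{l\notin T}\big)$. By (12) conditionally on $V$, its expectation is at most $2\vartheta+L\,\mathbb E\max_{k\ne l}\langle u_k,v_l\rangle^2$. ∎

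### 4.4. Concentration of the resolvent

**Lemma 4.2.** *Let $w_1,\dots,w_M$ be i.i.d. diffuse vectors with exponent $\kappa$. Suppose that $\|w_k\|\le1$, $\|\mathbb Ew_kw_k^{\mathsf T}\|\le1/N$ and $M=O(N)$. Let $R=(\zeta-\sum_kw_kw_k^{\mathsf T})^{-1}$, with $\operatorname{Im}\zeta\ge\log^{-4}n$. Then, for deterministic $u,v$ of norm at most $1$,*
$$|u^{\mathsf T}(R-\mathbb ER)v|\le n^{-\kappa/2}\quad\text{w.o.p.}$$

*Proof.* Let $R_k$ be the resolvent without $w_k$. The rank-one formula gives
$$\Delta_k:=u^{\mathsf T}(R-R_k)v=(1+w_k^{\mathsf T}Rw_k)(u^{\mathsf T}R_kw_k)(w_k^{\mathsf T}R_kv).$$
For a real or complex unit vector $a$ and $s\ge2$, the hypotheses give
$$\mathbb E|\langle a,w_k\rangle|^{2s}\le C_sn^{-\kappa(2s-2)}/N\le C_sn^{-\kappa s}/N.$$
Both resolvents have norm at most $\log^4n$. Therefore
$$\mathbb E\big[|\Delta_k|^s\,\big|\,(w_l)_{l\ne k}\big]\le C_s(n^{-\kappa}\log^{12}n)^s/N.$$
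The martingale differences of $u^{\mathsf T}Rv$ are $(\mathbb E_k-\mathbb E_{k-1})\Delta_k$. By (13), the $L^s$ norm of $u^{\mathsf T}(R-\mathbb ER)v$ is $O_s(n^{-\kappa}\log^{12}n)$ for every $s\ge2$. Markov's inequality concludes the proof. ∎

### 4.5. Gram matrices of diffuse invariant vectors

**Lemma 4.3.** *Let the columns $w_1,\dots,w_M$ of $W$ be i.i.d. invariant diffuse unit vectors of $H_{d-1}$, with $q_n=M/N\to q\in(0,\infty)$. Then the empirical spectral distribution of $G=W^{\mathsf T}W$ tends to $\mathbb{MP}_q$, and its extreme eigenvalues tend to $y_\pm$, in probability.*

*Proof.* **Step 1: the limit law.** Use the notation of Lemma 4.2, with $\zeta$ bounded. By Schur's lemma, $\mathbb ER=g_nI$ for a scalar $g_n$. The matrix $\mathbb ER_1$ is also scalar, and $|\operatorname{Tr}(R-R_1)|\le1/\operatorname{Im}\zeta$. Since $w_1$ is independent of $R_1$, Lemma 4.2 gives
$$w_1^{\mathsf T}R_1w_1=g_n+O(n^{-\kappa/2})\quad\text{w.o.p.}\tag{14}$$

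Put $\rho_n=\zeta g_n-1$. Taking the trace of $\zeta R-I=WW^{\mathsf T}R$ shows that $\rho_n=q_n\mathbb E\,w_1^{\mathsf T}Rw_1$. Take expectations in the identity
$$(1+w_1^{\mathsf T}Rw_1)(1-w_1^{\mathsf T}R_1w_1)=1$$
and use (14). After multiplication by $\zeta q_n$, this gives
$$\rho_n^2-(\zeta-1-q_n)\rho_n+q_n=O(n^{-\kappa/3}).\tag{15}$$

For fixed $\zeta$ in the upper half-plane, we have $\operatorname{Im}\rho_n\le0$, and the limiting equation has exactly one root with this property. Hence $\rho_n\to\rho(\zeta)$, so $g_n\to\int(\zeta-s)^{-1}\nu(\mathrm ds)$. By Lemma 4.2, $N^{-1}\operatorname{Tr}R$ has the same limit in probability. This proves the first assertion. It remains to exclude eigenvalues away from $[y_-,y_+]$.

**Step 2: the spectral measure seen from one column.** Write
$$G=\begin{pmatrix}1&b^{\mathsf T}\\ b&G'\end{pmatrix},$$
and let $\mu$ be the spectral measure of $G'$ at the vector $b$. Then $\mu(\mathrm ds)=s\,\mu_0(\mathrm ds)$, where $\mu_0$ is the probability measure with Stieltjes transform $w_1^{\mathsf T}R_1w_1$. Fix $\varepsilon>0$, and set
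$$I_a=[y_--a,\,y_++a],\qquad\eta=\log^{-4}n,\qquad h=\log^{-3}n.$$

For $y\in I_{3\varepsilon}\setminus I_\varepsilon$, the discriminant $(y-1-q_n)^2-4q_n$ is bounded below by a positive constant. So at $\zeta=y+\mathrm i\eta$, both roots of the polynomial in (15) have imaginary part $O(\eta)$. By (15), $\rho_n$ is within $O(n^{-\kappa/6})$ of one of them.

By (14), the Stieltjes transform of $\mu$ equals $\rho_n+O(n^{-\kappa/2})$ w.o.p. Thus $\mu([y-\eta,y+\eta])=O(\eta^2)$. Covering by $O(1/\eta)$ intervals gives
$$\mu(I_{3\varepsilon}\setminus I_\varepsilon)=O(\eta)\quad\text{w.o.p.}\tag{16}$$

For $a\in[2\varepsilon,3\varepsilon]$ and $y\notin I_{a+h}$, define
$$r_a(y)=\int_{I_a}\frac{\mu(\mathrm ds)}{y-s}.$$
We claim that for every fixed $\varepsilon'>0$, w.o.p., $|r_a(y)-\rho(y)|\le\varepsilon'$ for all such $a$ and $y$.

The set $I_a\setminus I_\varepsilon$ contributes $O(\eta/h)=o(1)$, by (16). The functions $s\mapsto(\zeta-s)^{-1}$, $\zeta\notin\mathbb R$, span a dense subspace of $C_0(\mathbb R)$. So by (14), Step 1 and (16), for each continuous $f$, the integral $\int_{I_\varepsilon}f\,\mathrm d\mu$ is w.o.p. within any fixed distance of $\int sf(s)\,\nu(\mathrm ds)$. The claim follows because the functions $s\mapsto(y-s)^{-1}$, $y\notin I_{2\varepsilon}$, form a precompact subset of $C(I_\varepsilon)$.

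By Section 4.1, with $\rho=\rho(y)$,
$$y-1-\rho=\frac{q(1+\rho)}\rho,\qquad\frac{qy}{(y-1-\rho)^2}=1-\frac{1-\rho^2/q}{1+\rho}.$$
Outside $I_{2\varepsilon}$, both $1+\rho$ and $1-\rho^2/q$ are bounded below by positive constants. Choosing $\varepsilon'$ small, we obtain $c\in(0,1)$ such that w.o.p., for all $y\notin I_{a+h}$,
$$(y-1-r_a(y))^2\ge c,\qquad q_ny\le(1-c)(y-1-r_a(y))^2.\tag{17}$$

**Step 3: a contraction.** Let $Q$ be the spectral projection of $G'$ on the complement of $I_a$. An eigenvector $(v_1,v')$ of $G$ with eigenvalue $y\notin I_{a+h}$ satisfies
$$(y-G')v'=v_1b,\qquad(y-1)v_1=\langle b,v'\rangle.$$
The first equation gives $\langle(I-Q)b,v'\rangle=v_1r_a(y)$. Hence $v_1(y-1-r_a(y))=\langle Qb,v'\rangle$. Summing over an orthonormal eigenbasis, Bessel's inequality yields
$$\sum_{y\notin I_{a+h}}v_1^2\,(y-1-r_a(y))^2\le\|Qb\|^2.\tag{18}$$

Let $T_M(a)$ be the expected sum of the eigenvalues of $G$ outside $I_a$, and let $Z_M(a)$ be their expected number. Since $\mathbb Ew_1w_1^{\mathsf T}=I/N$, we have $\mathbb E\|Qb\|^2=T_{M-1}(a)/N$. The columns are exchangeable, so
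$$T_M(a+h)=M\,\mathbb E\sum_{y\notin I_{a+h}}yv_1^2,\qquad Z_M(a+h)=M\,\mathbb E\sum_{y\notin I_{a+h}}v_1^2.$$
Both sums are at most $1$. Combining (17) and (18), we get, for every $D$,
$$T_M(a+h)\le(1-c)\,T_{M-1}(a)+O(n^{-D}),\qquad Z_M(a+h)\le C\,T_{M-1}(a)+O(n^{-D}).$$

These bounds hold uniformly when $M$ is decreased by $O(\log^2n)$. Start from the trivial bound $T_{M'}(2\varepsilon)\le M'$. Apply the first inequality $L=\lfloor\log^2n\rfloor$ times, then the second once. Since $(L+1)h<\varepsilon$,
$$Z_M(3\varepsilon)\le CM(1-c)^L+o(1)\longrightarrow0.\qquad∎$$
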